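# The capacity of molecular communication through long cascades of insulated enzymatic reaction cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a molecular communication receiver in which $n$ enzymatic reaction cycles are connected in series. Each cycle has $Z_T$ substrate molecules and is described by the number of them that are active. We assume that a cycle does not act back on its predecessor (insulation), responds monotonically to it, and reacts at a total rate of at most $\Lambda$. The rate laws are otherwise arbitrary and may depend on time. We use no linear or Gaussian approximation. We show that, as $n\to\infty$, the largest Shannon capacity of such a cascade is of order $\Lambda\log(1+\min\{Z_T,\log n\})/\log n$, uniformly in $Z_T$. For $Z_T\le\log n$ it equals $(1+o(1))\Lambda\log(1+Z_T)/\log n$. The lower bound uses periodically gated cycles and a directly controlled input. If $\Lambda$ is proportional to $Z_T$, the amount of substrate needed to sustain a fixed communication rate is therefore of order $\log n/\log\log n$. Insulation cannot be dropped: we give an idealised cascade with retroactivity, two molecules per cycle and no gating, whose capacity is bounded away from zero at every length.

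## I. Introduction

In molecular communication, a transmitter encodes a message in the release of signalling molecules, and a receiver converts them into an output signal by chemical reactions. The capacity of the link depends on these reactions, so it is important to know what a receiver built from standard chemical modules can achieve.

One of the most common modules is the enzymatic reaction cycle (ERC):

$$K+Z\rightleftharpoons KZ\to K+Z_*,\qquad P+Z_*\rightleftharpoons PZ_*\to P+Z. \tag{1}$$

The enzyme $K$ activates the substrate $Z$, and the enzyme $P$ deactivates it. Awan and Chou [1] asked how connecting such modules affects communication. They placed one ERC in front of an output module. In a linearised model with Gaussian noise, they found that the ERC raises the capacity, and that the improvement grows with the total amount of substrate $Z_T$.

Cells also connect ERCs to one another, with the active substrate of one cycle serving as an enzyme of the next. This leads to the questions of how much information a long cascade can carry and how much substrate it needs. A linear analysis cannot answer them, because a nonlinear cycle can restore a degraded signal. It is not even clear that the capacity must vanish as the cascade grows, since general one-dimensional arrays of noisy finite-state devices can protect a positive density of information indefinitely [2].

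Our main contribution answers these questions for cascades that are insulated and monotone, have one molecular count per cycle, and have a total reaction rate of at most $\Lambda$ per cycle. Optimised over all such rate laws, including time-dependent ones, the capacity of $n$ cycles is

$$(1+o(1))\,\frac{\Lambda\log(1+Z_T)}{\log n}\qquad\text{for } 1\le Z_T\le\log n .$$

At fixed $\Lambda$, raising $Z_T$ beyond $\log n$ gains at most a constant factor. The optimum is approached by gating the cycles periodically, with a transmitter that sets the input directly. We also show that an idealised cascade in which each cycle acts back on its predecessor escapes this limit. Thus insulation, which is usually a design goal for modules, can cost an unbounded factor in capacity.

The difficulty in the upper bound is that each cycle has memory and an arbitrary nonlinear rate law. We handle it by sending two messages through the same realisation of the chemical noise. The difference between the two responses consists of lobes of alternating sign. A cycle cannot increase the number of lobes, and it misses a lobe of duration $s$ with probability $e^{-\Lambda s}$. At most stages, therefore, lobes much shorter than $(\log n)/\Lambda$ are very rare. We convert this fact into a sharp bound on entropy.

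Section II reviews earlier work and Section III defines the model. Section IV states and proves the main theorem. Section V treats Michaelis–Menten cycles and cycles with retroactivity, and Section VI concludes. Two counting lemmas are proved in the Appendix.

## II. Related work

The capacity of reaction-based receivers has been studied with Gaussian models [1], [3], which use the information rate formula of [4]. Such models can differ from the underlying jump process even at large copy numbers [5]. Exact results are available for receptors; see, for example, [6].

Cascades have mainly been studied through their noise or their deterministic response. Saturated cycles behave as switches [7], and cascades of such switches can attenuate noise [8]. The mutual information between molecular counts along a cascade is studied in [9], [10]. Deterministic propagation through many enzymatic stages is studied in [11]. Retroactivity, the action of a module on the one that drives it, is analysed together with insulation in [12]. Its effect on information exchange in small circuits is examined in [13]. These works do not determine the capacity of a long nonlinear cascade.

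The closest information-theoretic result is due to Niesen, Fragouli and Tuninetti [14]. They consider a line of memoryless channels whose relays process blocks of fixed length. They show that a logarithmic block length is sufficient, and often necessary, for a constant rate. Our cycles run continuously and have no block structure, so their converse does not apply.

Several of our tools are classical. The decrease of the number of sign changes goes back to Sturm and is central to the theory of monotone feedback systems [15]. Related coupling arguments for particle systems appear in [16], [17]. One of our two upper bounds uses the Sauer–Shelah lemma [18]. The gated cascade is a chemical version of a pipeline of clocked latches, and the cascade with retroactivity uses the handshake of Muller's pipeline, described in [19]. To our knowledge, the use of sign changes to bound Shannon capacity, and the resulting capacity law, are new.

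## III. Modelling and Analysis Framework

Logarithms are natural, and we write $N=Z_T$.

### A. Transmitter and propagation medium

The input $X_0(t)$ is the number of signalling molecules at the receiver. It is a right-continuous step function. Each message selects a probability law for $X_0$, and $X_0$ is independent of the reaction noise in the receiver.

Our upper bounds allow every such law. They therefore cover every transmitter and medium on which the receiver does not act back. Our lower bounds concern the cascade itself, and assume that the transmitter sets $X_0(t)\in\{0,\dots,N\}$ directly.

### B. Enzymatic reaction cycles

Let $X_k(t)\in\{0,\dots,N\}$ be the number of active molecules in cycle $k$, which we also call stage $k$. The initial values are fixed. We start from the reduced description in which the complexes in (1) have been eliminated, and we make three assumptions.

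**(A1) Insulation.** The count $X_k$ increases by one at rate $f_k(t,X_{k-1},X_k)$ and decreases by one at rate $g_k(t,X_{k-1},X_k)$. These functions are measurable, with $f_k(t,x,N)=g_k(t,x,0)=0$.

**(A2) Monotonicity.** For each $k$, either $f_k$ is nondecreasing and $g_k$ is nonincreasing in $x=X_{k-1}$, or the reverse holds. The two cases describe a predecessor that promotes activation and one that promotes deactivation.

**(A3) Bounded rate.** $f_k+g_k\le\Lambda$.

An example is the Michaelis–Menten cycle

$$f(x,y)=\kappa_1x\,\frac{N-y}{K_M+N-y},\qquad g(x,y)=\kappa_2P_T\,\frac{y}{K_M+y}, \tag{2}$$

where $P_T$ is the amount of backward enzyme and $K_M>0$. For $x\le N$ we can take $\Lambda=\kappa_1N+\kappa_2P_T$. The assumptions also allow basal activity, autocatalysis, different cycles at different stages, and an external clock.

Replacing $X_k$ by $N-X_k$ where necessary, in the order $k=1,\dots,n$, we may assume that the first case of (A2) always holds.

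### C. Output module and capacity

The output module and the decoder together may compute any randomised function of the path of $X_n$ on $[0,T)$. A rate $R$ is achievable if, for all large $T$, there are codes with at least $e^{RT}$ equally likely messages whose error probability tends to zero as $T\to\infty$.

The capacity of a cascade is the supremum of its achievable rates. Let $C^*(n,N,\Lambda)$ be the supremum of the capacities of all cascades of $n$ cycles that satisfy (A1)–(A3).

## IV. The insulated cascade

**Theorem 1.** *Let $h=\log(1+\min\{N,\log n\})$. As $n\to\infty$, uniformly in $N\ge1$ and $\Lambda>0$,*

$$(1-o(1))\frac{\Lambda h}{\log n}\le C^*(n,N,\Lambda)\le(12+o(1))\frac{\Lambda h}{\log n}.$$

*Moreover, uniformly for $1\le N\le\log n$,*

$$C^*(n,N,\Lambda)=(1+o(1))\frac{\Lambda\log(N+1)}{\log n}. \tag{3}$$

In particular, repeating any fixed cycle that satisfies (A1)–(A3) drives the capacity to zero. Substituting $\Lambda=\kappa N$ in (3) gives the required amount of substrate.

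**Corollary 1.** *Fix $\kappa,R>0$. The least $N$ for which $C^*(n,N,\kappa N)\ge R$ is*

$$(1+o(1))\,\frac R\kappa\,\frac{\log n}{\log\log n}.$$

Theorem 1 follows from Propositions 1–3 below. In the proofs we rescale time so that $\Lambda=1$. We take $n$ large, and let $T\to\infty$ with $n$ fixed.

### A. Two signals with the same noise

Give each stage $k$ and each level $y$ an independent Poisson clock of rate one. Each ring carries an independent mark $U$, uniform on $[0,1]$. When the clock of the current level of $X_k$ rings, $X_k$ moves up if $U<f_k$, moves down if $U>1-g_k$, and otherwise stays. By (A3) this gives the correct rates. We denote all the clocks and marks by $\omega$. Almost surely no two rings coincide.

Call a path of stage 1 *admissible* if it starts at the initial level and changes only by $\pm1$, at rings of the clock of its current level. Every input produces an admissible path.

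Take two admissible paths $X_1,X_1'$ which, together with the noise of stage 1, are independent of the noise of the later stages. Pass both through the later stages with the same noise, and put $D_k=X_k-X_k'$ on $[0,T)$.

An *excursion* of $D_k$ is a maximal interval on which $D_k\ne0$. Paths at different levels never jump together, so $D_k$ has constant sign on each excursion. A *lobe* is the union of a maximal run of consecutive excursions of the same sign. Its *size* is its Lebesgue measure. Let $\ell_k$ be the number of lobes of $D_k$.

Let $\Gamma_k$ be the set of times in $[0,T)$ at which the clock of the current level of $X_k$ rings. A lobe of $D_k$ is *missed* if it contains no point of $\Gamma_{k+1}$. Let $\mu_k$ be the number of missed lobes. Let $\mathcal F_k$ be generated by $X_1,X_1'$ and the noise of stages $1,\dots,k$.

**Lemma 1.** *We have $\ell_{k+1}\le\ell_k-\mu_k$, and*

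$$\sum_{k=1}^{n-1}\mu_k\le\ell_1\le|\Gamma_1|. \tag{4}$$

*Given $\mathcal F_k$, the lobes of $D_k$ are missed independently, and a lobe of size $s$ is missed with probability $e^{-s}$.*

*Proof.* An excursion starts when both paths are at the same level and the clock of that level rings. Thus $\ell_1\le|\Gamma_1|$, and every excursion of $D_{k+1}$ starts at some $t\in\Gamma_{k+1}$.

Suppose that $D_k(t)\le0$ at such a time. By (A2), an upward move of $X_{k+1}$ forces one of $X'_{k+1}$, and a downward move of $X'_{k+1}$ forces one of $X_{k+1}$. Hence a positive excursion can start only when $D_k(t)>0$. Likewise, a negative one can start only when $D_k(t)<0$.

Map each lobe of $D_{k+1}$ to the lobe of $D_k$ that contains its starting time. This map preserves order and sign. Consecutive lobes have opposite signs, so the map is injective. Its image contains no missed lobe. This proves $\ell_{k+1}\le\ell_k-\mu_k$, and (4) follows by summation.

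Finally, $\Gamma_{k+1}$ follows exactly one unit-rate clock at each time, and given $\mathcal F_k$ the choice of clock depends only on the past. So, given $\mathcal F_k$, it is a Poisson process of rate one. The lobes of $D_k$ are disjoint and determined by $\mathcal F_k$. ∎

### B. A bound for every amount of substrate

**Proposition 1.** *Uniformly in $N$,*

$$C^*(n,N,1)\le(12+o(1))\frac{\log\log n}{\log n}.$$

*Proof.* We bound the number of output paths that are possible for a typical $\omega$. Put

$$L=\tfrac12\log n,\qquad d=\lceil2T/L\rceil,\qquad J=\lceil T/L\rceil .$$

*Step 1: admissible paths.* Consider a random admissible path that chooses uniformly among $-1,0,+1$ at each ring, ignoring moves out of range. The number $G$ of rings that it meets is Poisson with mean $T$. Given the clocks, an admissible path that meets $r$ rings is chosen with probability at least $3^{-r}$.

The expected number of admissible paths is therefore at most $\mathbb E3^G=e^{2T}$. The expected number that meet more than $10T$ rings is at most $\mathbb E[3^Ge^{G-10T}]\le e^{-2T}$. So, with probability tending to one, there are at most $e^{3T}$ admissible paths and each meets at most $10T$ rings. Condition on stage-1 clocks with this property.

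*Step 2: all pairs of outputs have few lobes.* Fix two admissible paths. If $\ell_k\ge d$, then at least $T/L$ lobes of $D_k$ have size at most $L$. In that case Lemma 1 gives

$$\mathbb E[e^{-\mu_k}\mid\mathcal F_k]\le\bigl(1-(1-e^{-1})n^{-1/2}\bigr)^{T/L}\le\exp\Bigl(-\frac{T}{2L\sqrt n}\Bigr).$$

The event $\ell_n\ge d$ implies $\ell_k\ge d$ for every $k$. By (4) and successive conditioning,

$$\mathbb P(\ell_n\ge d)\le e^{10T}\,\mathbb E\bigl[e^{-\sum_k\mu_k};\,\ell_n\ge d\bigr]\le\exp\Bigl(10T-\frac{(n-1)T}{2L\sqrt n}\Bigr)\le e^{-7T}.$$

For each single path we also have $\mathbb P(|\Gamma_n|>10T)\le e^{-8T}$. By union bounds, with probability tending to one, every possible output has at most $10T$ jumps, and the difference of any two outputs has fewer than $d$ lobes.

*Step 3: counting outputs.* Divide $[0,T)$ into $J$ windows of length at most $L$. The *profile* of an output records its minimum $m_j$ and its maximum $m_j+r_j$ in window $j$. Let $m_0$ be the initial level. The bound on jumps gives

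$$\sum_jr_j\le10T,\qquad\sum_j|m_j-m_{j-1}|\le20T.$$

The number of profiles with these properties is at most $2^{2J}\binom{\lfloor30T\rfloor+2J}{2J}\le(32eL)^{2J}$.

A profile specifies a set of pairs (time, level) of total length at most $L(10T+J)\le11LT$. This set contains more than $33LT$ rings of stage $n$ with probability at most $e^{-14LT}$. With probability tending to one, this happens for no profile.

Fix a profile. For each ring $(t,y)$ in its set, record the two bits $\mathbf 1\{X_n(t)\ge y\}$ and $\mathbf 1\{X_n(t)>y\}$. These bits determine the output, because they give its move at every ring that it meets.

No $d$ of these bits can take all $2^d$ patterns. Indeed, two bits from the same ring cannot take all four patterns, so the $d$ bits would belong to distinct times. The two alternating patterns would then give two outputs whose difference has at least $d$ lobes.

The Sauer–Shelah lemma [18] implies that a set of binary words of length $s\ge d$, in which no $d$ coordinates take all patterns, has at most $(es/d)^d$ members. Here we can take $s=\lfloor66LT\rfloor$. The total number of possible outputs is thus at most

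$$(32eL)^{2J}(33eL^2)^d.$$

Once all the randomness is fixed, the number of correctly decoded messages is at most the number of possible outputs. Every achievable rate is therefore at most $(6\log L+O(1))/L$. ∎

### C. The sharp bound

We use two counting lemmas, which are proved in the Appendix.

**Lemma 2.** *Suppose that the difference of any two vectors in $\mathcal V\subset\{0,\dots,N\}^M$ has at most $d$ sign changes, zeros being ignored. Then $|\mathcal V|\le((N+1)M^{d+1})^{d+1}$.*

**Lemma 3.** *Let $\mathcal A$ be a set of functions $[0,\tau)\to\{0,\dots,N\}$, all constant on each interval of a fixed partition into at most $M$ intervals. Suppose that, whenever the difference of two members takes both signs, its first lobe has size at least $L$. Then*

$$|\mathcal A|\le(NM+1)(N+1)^{\tau/L}.$$

Here the first lobe is the set on which the difference is nonzero before it first changes sign.

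Lemma 3 cannot be applied directly to a window of time, because the start of the window may cut a long lobe into two short pieces. We avoid this by ordering the signals according to their pasts.

**Proposition 2.** *Uniformly for $1\le N\le\log n$,*

$$C^*(n,N,1)\le(1+o(1))\frac{\log(N+1)}{\log n}.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and put

$$L=(1-\varepsilon)\log n,\quad W=\lceil(\log n)^{1/3}\rceil,\quad\tau=WL,\quad M=\lceil(\log n)^3\rceil,\quad m=\lfloor n^{\varepsilon/3}\rfloor.$$

Call a lobe *short* if its size is less than $L$. Take codes of an achievable rate $R$, with $T$ a multiple of $\tau$.

*Step 1: choosing a stage.* Draw two independent uniform messages and their inputs, and use the same $\omega$ for both. Let $S_k$ be the number of short lobes of $D_k$. Lemma 1 gives $e^{-L}\sum_{k<n}\mathbb ES_k\le\mathbb E|\Gamma_1|=T$. We can therefore fix a stage $k$ with

$$\mathbb ES_k\le2Tn^{-\varepsilon}. \tag{5}$$

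The message is independent of $\omega$, and $X_n$ is a function of $X_k$ and $\omega$. Given $\omega$, the path $X_k$ has finitely many possible values. Fano's inequality gives

$$RT-o(T)\le H(X_k\mid\omega)=\sum_{j=1}^{T/\tau}H(F_j\mid P_j,\omega), \tag{6}$$

where $F_j$ is the restriction of $X_k$ to the window $[(j-1)\tau,j\tau)$ and $P_j$ is its path before that window.

*Step 2: a list of candidates.* Fix a window. Draw $m$ independent messages and inputs, again with a common $\omega$. Let $F^{(i)}$ and $P^{(i)}$ be the window and the past of sample $i$ at stage $k$.

Write $P\preceq P'$ if $P=P'$ or the last nonzero value of $P-P'$ is negative. This is the reverse lexicographic order, so it is a total order. Let $\mathcal A$ be the set of functions $F$ for which there are $i,i'\ge2$, possibly equal, with

$$F^{(i)}=F^{(i')}=F,\qquad P^{(i)}\preceq P^{(1)}\preceq P^{(i')}.$$

The list $\mathcal A$ is determined by $P^{(1)}$ and samples $2,\dots,m$.

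Let $M_j$ be the total number of rings of stage $k$ in the window. Let $G_j$ be the event that $M_j<M$ and that no pair of samples has a short lobe with right end in $((j-1)\tau,j\tau]$. The variable $M_j$ is Poisson with mean $(N+1)\tau=o(M)$, so

$$\mathbb E[M_j+1;\,M_j\ge M]\le e^{-M}\,\mathbb Ee^{2M_j}\le e^{-M/2}. \tag{7}$$

Together with (5), this gives

$$\sum_j\mathbb P(G_j^c)\le m^2Tn^{-\varepsilon}+Te^{-M/2}\le2Tn^{-\varepsilon/3}. \tag{8}$$

*Step 3: the list is small.* Suppose that $G_j$ holds. Let $F,F'\in\mathcal A$ have a difference that takes both signs, and label them so that its first lobe is positive. By the definition of $\mathcal A$, there are $i,i'$ with

$$F^{(i)}=F,\qquad F^{(i')}=F',\qquad P^{(i)}\preceq P^{(1)}\preceq P^{(i')}.$$

Before the window, the difference between samples $i$ and $i'$ is either identically zero or has a negative last nonzero value. The first lobe of $F-F'$ is therefore an entire lobe of this difference. It ends in the window, so it is not short. Lemma 3 gives

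$$|\mathcal A|\le A:=(NM+1)(N+1)^W.$$

*Step 4: the list usually contains $F^{(1)}$.* On $G_j$, at most $W$ lobes of any pair of samples lie inside the window. Hence at most $W+2$ lobes meet it, and the difference has at most $W+1$ sign changes there. By Lemma 2, the functions $F^{(1)},\dots,F^{(m)}$ take at most

$$B:=((N+1)M^{W+2})^{W+2}=n^{o(1)}$$

distinct values.

Call a sample *exposed* if its past is the unique minimum or the unique maximum among the samples with the same window function. If $F^{(1)}\notin\mathcal A$, then sample 1 is exposed. On $G_j$ at most $2B$ samples are exposed. The samples are exchangeable and $G_j$ is symmetric in them, so

$$\mathbb P(G_j,\ F^{(1)}\notin\mathcal A)\le2B/m. \tag{9}$$

*Step 5: entropy.* Let $E_j$ be the event that $F^{(1)}\in\mathcal A$ and $|\mathcal A|\le A$. By (8), (9) and Step 3,

$$\sum_j\mathbb P(E_j^c)\le Tn^{-\varepsilon/3+o(1)}.$$

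Given $\omega$, the other samples are independent of sample 1. Conditioning on them does not change the entropies in (6). We describe $F^{(1)}$ by first stating whether $E_j$ holds. If it does, we give an index in $\mathcal A$. Otherwise we give all $M_j+1$ values of the function. Using (7),

$$H(F_j\mid P_j,\omega)\le\log(2A)+\bigl(M\,\mathbb P(E_j^c)+e^{-M/2}\bigr)\log(N+1).$$

Substituting in (6) and letting $T\to\infty$ yields

$$R\le\frac{\log(N+1)}L+\frac{\log(2NM+2)}{WL}+n^{-\varepsilon/3+o(1)}.$$

Since $\log(2NM+2)=O(\log\log n)=o(W)$, the last two terms are $o(1/\log n)$. As $\varepsilon$ is arbitrary, the proposition follows. ∎

### D. A cascade that attains the bound

We use the Gilbert–Varshamov bound in the following form. For $\delta\le1/2$, there is a code of length $J$ over $q$ symbols with pairwise distances greater than $\delta J$ and at least $q^{(1-\delta)J}e^{-JH_2(\delta)}$ words. Here $H_2$ is the binary entropy.

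**Proposition 3.** *Uniformly in $N\ge1$, $C^*(n,N,1)\ge(1-o(1))h/\log n$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and put $\theta=1-\varepsilon$ and

$$N'=\min\Bigl\{N,\Bigl\lfloor\frac{\log n}{\log\log n}\Bigr\rfloor\Bigr\},\qquad b=\frac{\log(2\varepsilon^{-N'})}\theta,\qquad a=b+\frac{\log(n\log n)}\theta .$$

All stages start at zero. The period is $p=a+b$. The transmitter holds its $j$th symbol $s_j\in\{0,\dots,N'\}$ on $[jp,(j+1)p)$.

For symbol $j$, stage $k$ is *open* for a time $a$, starting at $jp+(k-1)b$. While it is open,

$$f_k=\mathbf 1\{x>y,\ y<N\},\qquad g_k=\mathbf 1\{x<y\}.$$

Otherwise both rates are zero. Assumptions (A1)–(A3) hold. We realise each stage with a single unit-rate clock. At each ring, an open stage that differs from its predecessor moves one step towards it.

Measure time from $jp$. Let $t_0=0$, and let $t_k$ be the time of the $N'$th ring of stage $k$ after $\max\{t_{k-1},(k-1)b\}$. Call the symbol *good* if $t_k<(k-1)b+a$ for all $k$.

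For a good symbol, we claim that $X_k=s_j$ throughout $[t_k,kb+a)$. This holds for $k=0$. If it holds for $k-1$, then stage $k$ reaches $s_j$ by time $t_k$ and stays there until it closes at time $(k-1)b+a$. It next opens at time $kb+a$, which proves the claim. Thus every good symbol is received correctly.

The delays $w_k=t_k-(k-1)b$ satisfy $w_1=G_1$ and $w_k=(w_{k-1}-b)^++G_k$. The $G_k$ are independent sums of $N'$ unit exponential variables, so $\mathbb Ee^{\theta G_k}=\varepsilon^{-N'}=e^{\theta b}/2$. We have

$$w_k=\max_{1\le r\le k}\bigl(G_{k-r+1}+\dots+G_k-(r-1)b\bigr),$$

and hence

$$\mathbb P(w_k\ge a)\le e^{-\theta(a-b)}\sum_{r\ge1}2^{-r}=\frac1{n\log n}.$$

A symbol is therefore bad with probability at most $1/\log n$. Whether it is good depends only on the rings in its own open intervals, so these events are independent across symbols.

The Gilbert–Varshamov bound with $\delta=4/\log n$ gives reliable communication at $(1-o(1))\log(N'+1)=(1-o(1))h$ nats per symbol. The delay of the cascade is negligible as $T\to\infty$. Finally, $p=(1+o(1))\theta^{-1}\log n$, and $\varepsilon$ is arbitrary. ∎

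This completes the proof of Theorem 1.

**Discussions:** (1) Proposition 1 counts the outputs of all inputs at once. It therefore remains valid with feedback, and even if the transmitter knows the noise in advance. (2) The upper bounds apply to time-independent rate laws, but we have not shown that they are tight for that subclass. (3) For $N>\log n$ we have determined the order of the capacity but not its constant. (4) Lemma 1 uses the fact that each cycle has one count. We make no claim about the unreduced network (1).

## V. Evaluation of two other designs

### A. Gated Michaelis–Menten cycles

The rate law in Proposition 3 is an ideal comparator. For fixed $N$ and $K_M$, the standard law (2) already attains the optimal order $\Lambda/\log n$, provided that its enzymes are gated.

**Proposition 4.** *Use (2) with $\kappa_1=\kappa_2=\kappa$ and $P_T=N$, and put $\Lambda=\kappa N$. The two enzymes of each cycle can be switched on and off periodically so that (A1)–(A3) hold and the capacity is at least*

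$$\frac{c\,\Lambda}{(1+K_M)(N+\log n)},$$

*where $c>0$ is an absolute constant.*

*Proof.* Divide time into phases of length $a=2(1+K_M)\Lambda^{-1}\log(40n2^N)$. Bit $j$ is presented as $X_0=0$ or $X_0=N$ in phase $3j+1$. Stage $k$ runs only its backward enzyme in phase $3j+k-1$, only its forward enzyme in phase $3j+k$, and neither in phase $3j+k+1$. The two enzymes are never on together, so (A3) holds.

Each stage thus resets to zero, copies its predecessor, and then holds its value while its successor copies. A reset or a copy needs at most $N$ jumps, each of rate at least $\Lambda/(1+K_M)$. By a Chernoff bound, it is unfinished at the end of its phase with probability at most

$$2^N\exp\Bigl(-\frac{a\Lambda}{2(1+K_M)}\Bigr)=\frac1{40n}.$$

Each bit is therefore wrong with probability at most $1/20$, conditionally on the noise used for the earlier bits. The Gilbert–Varshamov bound with $q=2$ and $\delta=1/8$ gives a positive rate per bit. One bit is sent every three phases. ∎

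### B. Cycles with retroactivity

We now drop (A1) and let each cycle depend on its successor. Take $N=2$, start every stage at level 1, and set

$$f_k=\Lambda\,\mathbf 1\{X_{k-1}>X_k\ge X_{k+1}\},\qquad g_k=\Lambda\,\mathbf 1\{X_{k-1}<X_k\le X_{k+1}\}, \tag{10}$$

with $X_{n+1}=X_n$. These rates satisfy (A2) and (A3) and do not depend on time. They are an idealised form of protection by a downstream module: a cycle cannot reverse until its successor has caught up.

**Theorem 2.** *There is an absolute constant $c>0$ such that the cascade (10) has capacity at least $c\Lambda$ for every $n\ge2$.*

*Proof.* Set $\Lambda=1$. Record the steps of each stage as a word in the letters $+$ and $-$.

*Step 1: no step is lost after stage 1.* The word of stage $k+1$ is always a prefix of that of stage $k$, and the remaining letters all have the same sign. To see this, note that if $X_k>X_{k+1}$, both stages can only move up. If $X_k<X_{k+1}$, both can only move down. If they are equal, only stage $k$ can move. Each case preserves the property. At most two letters are pending between two stages, so the word of stage $n$ lacks at most $2n$ letters of the word of stage 1.

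*Step 2: stage 1 is rarely blocked.* Let the input be constant on each of $J$ slots of length $\tau\ge32$. Stage 1 makes at most two steps per slot. Let $t(j,k)$ be the time of step $j$ of stage $k$, with $t(0,k)=0$.

For $k\ge2$, a step that is enabled remains enabled until it occurs. We may assign it an independent unit exponential waiting time $\xi(j,k)$. Then

$$t(j,k)\le\max\bigl\{t(j,k-1),\ t(j-1,\min\{k+1,n\})\bigr\}+\xi(j,k).$$

Expand this inequality from $(j,2)$ until stage 1 is reached, omitting the second term whenever the first index is 1. A path in the expansion that ends at $(j-r,1)$ collects at most $2r+1$ waiting times, and there are at most $2^{2r+1}$ such paths.

Extend $\xi$ independently to all integers $j$. Let $\zeta_j$ be the supremum, over all $r\ge0$ and all such paths, of the sum of the waiting times minus $8r$. The sequence $(\zeta_j)$ is positive, stationary and ergodic, and

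$$\mathbb Ee^{\zeta_j/2}\le\sum_{r\ge0}4^{2r+1}e^{-4r}<6.$$

In particular $\mathbb E\zeta_j<4$.

Since stage 1 makes at most two steps per slot, $t(j-r,1)\le t(j,1)-(r-3)^+\tau/2$. It follows that

$$t(j,2)\le\zeta_j+\max_{0\le r<j}\bigl(t(j-r,1)+8r\bigr)\le t(j,1)+\zeta_j+24.$$

The total time during which $X_1\ne X_2$ is thus at most $\sum_{j=1}^{2J}(\zeta_j+24)$. This is at most $60J$ with probability tending to one.

Call a slot *failed* if $X_1\ne X_0$ at its end. Realise stage 1 with a unit-rate clock. While $X_1=X_2$, each ring moves it towards the input, unless it is already there. So in a failed slot, either $X_1\ne X_2$ for more than half of the slot, or there are fewer than two rings in the first $\tau/2$ units of time with $X_1=X_2$. Given the past, the second event has probability at most $(1+\tau/2)e^{-\tau/2}$.

With probability tending to one, the fraction of failed slots is therefore at most

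$$\delta:=120/\tau+2(1+\tau/2)e^{-\tau/2}.$$

This bound does not depend on $n$.

*Step 3: coding.* Send each bit in two slots, using the inputs $(2,1)$ or $(0,1)$. The intended letters are $+-$ or $-+$. A slot produces its intended letter unless it or the preceding slot fails, and it never produces more than two letters. Hence the received word is within $6\delta J+2n\le7\delta J$ insertions and deletions of the intended word, for large $J$.

The number of binary words within $14\delta J$ insertions and deletions of a given word of length $J$ is at most $e^{\eta(\delta)J}$, where $\eta(\delta)\to0$ as $\delta\to0$. This follows by counting the positions of the edits and the inserted letters. A greedy choice gives at least $2^{\lfloor J/2\rfloor}e^{-\eta(\delta)J}$ intended words that can be distinguished after $7\delta J$ edits. For a sufficiently large absolute constant $\tau$, this code has a positive rate independent of $n$. ∎

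## VI. Conclusions

We have determined how the best capacity of a cascade of enzymatic reaction cycles depends on its length and on the amount of substrate. The result covers insulated monotone cycles with one count each and a bounded reaction rate, when time-dependent rate laws are allowed. The order is determined for every amount of substrate, and the leading constant for $Z_T\le\log n$.

In this class, no choice of kinetics lets cycles of fixed size and speed sustain a fixed communication rate at all lengths. If the reaction rate is proportional to the amount of substrate, an amount of order $\log n/\log\log n$ is necessary and, with gating, sufficient. An idealised form of retroactivity sustains a positive rate with two molecules per cycle. The optimal order for insulated cascades without a clock remains open.

## Appendix: Counting lemmas

*Proof of Lemma 2.* Assign to each $v\in\mathcal V$ the moments $\sum_{i=1}^Mi^rv_i$ for $0\le r\le d$. Each is an integer between $0$ and $NM^{d+1}$. It suffices to show that distinct vectors have distinct lists of moments.

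Suppose that $v\ne v'$ have the same moments. Then $\sum_iQ(i)(v_i-v_i')=0$ for every polynomial $Q$ of degree at most $d$. Choose $Q$ with one half-integer root at each sign change of $v-v'$, and with the sign of $v-v'$ at its first nonzero coordinate. Then $Q(i)(v_i-v'_i)>0$ whenever $v_i\ne v_i'$. This is a contradiction. ∎

*Proof of Lemma 3.* Split $\mathcal A$ into at most $NM+1$ classes according to the sum of the values on the intervals of the partition. The difference of two distinct members of a class takes both signs, so its first lobe has size at least $L$.

Put $\alpha=\log(N+1)/L$ and

$$\phi(F)=\int_0^\tau F(t)\,\alpha e^{-\alpha t}\,dt\in\bigl[0,\,N(1-e^{-\alpha\tau})\bigr].$$

This is a continuous analogue of reading $F$ as a number in base $N+1$.

Let $F\ne F'$ be in the same class. Label them so that the first lobe of $F-F'$ is positive, and let $s$ be its right end. On $[0,s)$ the difference is nonnegative, and it is at least one on a set of measure at least $L$. The weight is decreasing, so this interval contributes at least

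$$e^{-\alpha(s-L)}-e^{-\alpha s}=Ne^{-\alpha s}$$

to $\phi(F)-\phi(F')$. The interval $[s,\tau)$ contributes at least $-N(e^{-\alpha s}-e^{-\alpha\tau})$. Hence

$$\phi(F)-\phi(F')\ge Ne^{-\alpha\tau}.$$

Each class therefore has at most $1+(e^{\alpha\tau}-1)=(N+1)^{\tau/L}$ members. ∎
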